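# Second-Order Least Favorable Priors in Estimation of Restricted and Non-restricted Scale Parameter Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsukuma and Kubokawa constructed a least favorable sequence of priors for a covariance matrix. This paper determines how fast such a sequence can converge. The dimension and sample size are fixed, and the model and invariant loss satisfy convexity, smoothness, moment and rank conditions. These hold in the Wishart model for the Stein and quadratic losses and, when $n\ge p+2$, for the precision loss.

Suppose that the logarithms of the Cholesky variances lie in a convex set of large inradius $\rho$. We show that the minimax risk equals the risk of the best equivariant estimator, minus twice a first Dirichlet eigenvalue of the set, plus $O(\rho^{-3}\log\rho)$, uniformly over such sets. For bounded sets, a prior built from the squared eigenfunction attains this expansion. It reduces the gap of the Tsukuma–Kubokawa sequence from exact order $1/\log k$ to order $1/\log^2k$, with the best constant possible on the same supports. Under orthogonal invariance, the same expansion holds for convex restrictions on the ordered log-eigenvalues, and for bounded restrictions it is attained by orthogonally invariant priors.

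*AMS 2010 subject classifications:* Primary 62C20; secondary 62H12, 62C10.

*Key words and phrases:* Dirichlet eigenvalue, equivariance, least favorable prior, restricted parameter space, second-order minimaxity, Wishart distribution.

## 1 Introduction

A least favorable sequence of priors shows that the minimax risk is nearly reached on large bounded parts of the parameter space. It does not show how large those parts must be, or how much is gained by knowing that the parameter lies in one of them. We study these questions for a scale matrix.

The estimator of James and Stein (1961) is best equivariant under the triangular group, and it is minimax by the Hunt–Stein theorem (Kiefer (1957)). Tsukuma and Kubokawa (2012) gave an explicit least favorable sequence $\pi_k$ by truncating the invariant prior to sets $P_k$. They also proved minimaxity under certain unbounded restrictions. Marchand and Strawderman (2012) gave a general sufficient condition for a restriction to preserve the minimax risk, and Maruyama and Strawderman (2021) gave a smooth least favorable sequence under the Stein loss. These results identify the limit of the Bayes risks but give no rate.

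More is known for a normal mean. For a unit variance and a mean in $[-m,m]$, Bickel (1981) proved that the minimax risk is $1-\pi^2/m^2+o(m^{-2})$, attained to this order by a squared cosine prior. The connection with Dirichlet eigenvalues is developed there and in Levit (1980) and Berkhin and Levit (1980). We borrow from that work the use of a squared eigenfunction as a prior, and of its logarithmic gradient as a correction to the estimator.

The covariance problem has $p(p+1)/2$ parameters and, for $p\ge2$, a noncommutative group. Nevertheless, its second-order term comes from an eigenvalue problem with constant coefficients in only $p$ variables. Let $R_0$ be the risk of the best equivariant estimator. Under conditions (A1)–(A3) below, restricting the log Cholesky variances to a convex set $B$ of finite inradius $\rho\ge2$ gives the minimax risk

$$R_0-2\Lambda(B)+O(\rho^{-3}\log\rho).\tag{1.1}$$

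Here $\Lambda(B)$ is the first Dirichlet eigenvalue of an explicit operator, and it is of order $\rho^{-2}$. For example, in the Wishart model with the Stein loss, the minimax risk on $P_k$ is

$$R_0-\frac{\pi^2}{2\log^2k}\sum_{i=1}^p\frac1{(n+p-2i+1)^2}+O\Big(\frac{\log\log k}{\log^3k}\Big),\tag{1.2}$$

whereas the Bayes risk of $\pi_k$ falls short of $R_0$ by order $1/\log k$. To our knowledge, no expansion of this kind has been given for a scale matrix.

Section 2 states the conditions and proves (1.1). Section 3 improves the sequence $\pi_k$ and checks the conditions for the Wishart and matrix-variate $F$ distributions. Section 4 treats restrictions on eigenvalues and finds the limiting shape of all second-order least favorable sequences. Section 5 contains concluding remarks, and two proofs are deferred to the appendix.

## 2 General Conditions for Second-Order Minimaxity

Let $\mathcal T^+$ be the group of $p\times p$ lower triangular matrices with positive diagonal. We observe a positive definite matrix $V=TT^t$ with scale matrix $\Sigma=(\Theta^t\Theta)^{-1}$, where $T,\Theta\in\mathcal T^+$.

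Write $e^x=\mathrm{diag}(e^{x_1},\dots,e^{x_p})$. Each positive definite $S$ is uniquely $\Gamma^{-1}e^x(\Gamma^{-1})^t$ with $\Gamma=(\gamma_{ij})$ unit lower triangular. We call $x=x(S)$ the vector of log Cholesky variances. For $S=\Sigma$ we have $x_i=-2\log\theta_{ii}$ and $\gamma_{ij}=\theta_{ij}/\theta_{ii}$. Put

$$\nu(dS)=dx\,d\Gamma,\qquad m(dS)=|S|^{-(p+1)/2}dS=e^{\beta^tx}\nu(dS),\qquad \beta_i=(p+1-2i)/2.$$

When $S$ is identified with its Cholesky factor, $\nu$ is a right Haar measure and $m$ is a left Haar measure on $\mathcal T^+$. We use the following conditions.

**(A1)** $V$ has density $q(\Theta V\Theta^t)$ with respect to $m$. The loss of a positive definite estimate $\delta$ is $L(\Theta\delta\Theta^t)$, where $0\le L<\infty$. For a fixed $\epsilon\in\{1,-1\}$, the function $Y\mapsto L(Y^\epsilon)$ is convex.

The law of $Z=\Theta T$ is then free of $\Sigma$, and $x(V)=x(\Sigma)+z$ with $z_i=2\log Z_{ii}$. Any estimator can be written as $\delta=T\Psi^\epsilon T^t$ with $\Psi=\Psi(T)$. Its loss is $\ell(Z,\Psi)=L(Z\Psi^\epsilon Z^t)$, which is convex in $\Psi$. We treat $\Psi$ as a vector in $\mathbb R^{p(p+1)/2}$, and set $\kappa=\log\max(\|Z\|,\|Z^{-1}\|)$ with the operator norm.

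**(A2)** $E\ell(Z,\Psi)$ attains its minimum $R_0$ at a positive definite $\Psi_0$. On a closed ball $\mathcal N$ of positive definite matrices centered at $\Psi_0$, the function $\ell(Z,\cdot)$ is $C^3$. On $\mathcal N$, it and its derivatives up to order three are bounded by some $M(Z)\ge1$ with $E[Me^{c\kappa}]<\infty$ for some $c>0$.

**(A3)** $H=E\nabla^2\ell(Z,\Psi_0)$ is positive definite, and $J=E[\nabla\ell(Z,\Psi_0)z^t]$ has rank $p$.

The best equivariant estimator is $\delta^{BE}=T\Psi_0^\epsilon T^t$, with constant risk $R_0$. Also $E\nabla\ell(Z,\Psi_0)=0$. Define

$$A=J^tH^{-1}J,\qquad \Delta_A=\sum_{i,j}A_{ij}\partial_i\partial_j .$$

Lengths in $\mathbb R^p$ are measured by $|x|=(x^tA^{-1}x)^{1/2}$, and derivatives by the dual norms. Thus $|\nabla f|^2=\nabla f^tA\nabla f$, and a linear change of variables turns $\Delta_A$ into the Laplacian. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $q$ and $L$. By (A2),

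$$|z|\le C\kappa,\qquad E[M(1+|z|^2);\ \kappa>t]\le Ce^{-ct}.\tag{2.1}$$

For a nonempty open convex $B\subset\mathbb R^p$, let $d=d_B$ be the distance to the complement, let $\rho=\rho(B)=\sup d_B$ be the inradius, and let

$$\Lambda(B)=\inf\Big\{\int|\nabla f|^2:\ f\in C_c^\infty(B),\ \int f^2=1\Big\}.$$

If $B$ is bounded, $\varphi_B$ denotes the positive first Dirichlet eigenfunction of $-\Delta_A$, with $\int\varphi_B^2=1$. Hardy's inequality for bounded convex sets (Marcus, Mizel and Pinchover (1998)) states that

$$\int f^2d^{-2}\le4\int|\nabla f|^2,\qquad f\in H_0^1(B).\tag{2.2}$$

Together with comparison with an inscribed ball, it gives $1/(4\rho^2)\le\Lambda(B)\le C/\rho^2$.

Let $B^s$ be the open $s$-neighborhood of $B$. If $B$ contains a ball of radius $a$ about $x_0$, convexity gives $B^s\subset x_0+(1+s/a)(B-x_0)$. Hence

$$\rho\le\rho(B^s)\le\rho+s,\qquad \Lambda(B^s)\ge\Lambda(B)-Cs\rho^{-3}.\tag{2.3}$$

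Write $R^*(\Omega)$ for the minimax risk over $\Omega$, where estimates need not lie in $\Omega$. Write $r(\pi)$ for the Bayes risk of a prior $\pi$. Put $\Omega(B)=\{\Sigma:x(\Sigma)\in\overline B\}$.

For bounded $B$, call positive numbers $w_{ij}$ $(i\ge j)$ *adapted to* $B$ if $w_{jj}=1$ and

$$w_{ij}\ge w_{lj}\sup_{x\in B}e^{(x_i-x_l)/2}\qquad(j\le l<i).\tag{2.4}$$

For example, $w_{ij}=b^{i-j}$ is adapted when $b$ is large. Given a density $g$ on $B$, let $\pi_{g,w}$ be the prior under which $x(\Sigma)$ has density $g$ and, independently, $\Gamma(\Sigma)$ is uniform on $\mathcal W=\prod_{i>j}[-w_{ij},w_{ij}]$.

**Theorem 2.1** *Assume (A1)–(A3). There is a constant $C$, depending only on $q$ and $L$, such that every open convex $B$ with $2\le\rho<\infty$ satisfies*

$$\big|R^*(\Omega(B))-R_0+2\Lambda(B)\big|\le C\rho^{-3}\log\rho.\tag{2.5}$$

*If $B$ is bounded and $w$ is adapted to $B$, then (2.5) also holds with $r(\pi_{\varphi_B^2,w})$ in place of $R^*(\Omega(B))$. If $\rho=\infty$, then $R^*(\Omega(B))=R_0$.*

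**Proof.** Since $0\le r(\pi)\le R^*\le R_0$, we may assume that $\rho$ is large. The upper bound on $R^*$ is Lemma 2.4 below.

Let $B$ be bounded. By Lemma 2.1 with $W=0$, we may apply Lemma 2.2 to $g=\varphi_B^2$. Since $\frac12\int|\nabla g|^2/g=2\Lambda(B)$, we obtain

$$R^*(\Omega(B))\ge r(\pi_{g,w})\ge R_0-2\Lambda(B)-C\rho^{-3}\log\rho .$$

For unbounded $B$, apply this to $B_l=B\cap\{|x|<l\}$. As $l\to\infty$, we have $\rho(B_l)\to\rho(B)$ and $\Lambda(B_l)\to\Lambda(B)$. This also covers $\rho=\infty$. ∎

The case $\rho=\infty$ includes the whole space, the restriction $\theta_{11}\le\dots\le\theta_{pp}$, and the restriction $|\Sigma|\le c$. Under (A1)–(A3), it therefore recovers the minimaxity statements in Theorems 3.1, 3.2, 4.1 and 5.1 of Tsukuma and Kubokawa (2012).

It remains to establish the lemmas. The first is proved in the appendix.

**Lemma 2.1** *Let $G$ be bounded, open and convex, with $\rho(G)\ge\rho\ge e^4$ and $d=d_G$. Let $W$ be smooth on $G$, with*

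$$0\le W\le\frac{(1+d)^{-2}}{4\log\rho},\qquad |\nabla^jW|\le d^{-2-j}\quad(j=1,2).$$

*Let $f>0$ be the first Dirichlet eigenfunction of $-\Delta_A-W$ on $G$, with $\int f^2=1$. Then, with $C$ depending only on $p$,*

$$|\nabla^j\log f|\le Cd^{-j}\quad(j=1,2,3),\qquad \int f^2(1+d)^{-3}\le C\rho^{-3}\log\rho .$$

The next lemma is a quantitative form of the argument of Girshick and Savage (1951).

**Lemma 2.2** *Let $B$ be bounded, open and convex, and let $w$ be adapted to $B$. Let $g$ be a positive $C^2$ density on $B$ with $|\nabla^j\log g|\le c_1d^{-j}$ for $j=1,2$. Then, with $C$ depending also on $c_1$,*

$$r(\pi_{g,w})\ge R_0-\frac12\int\frac{|\nabla g|^2}{g}-C\int g\,(1+d)^{-3}.\tag{2.6}$$

**Proof.** *Step 1: removing $\Gamma$.* Let $\omega$ be the $\nu$-density of the prior, as a function of $\Theta^{-1}=TZ^{-1}$. By right invariance of $\nu$, the integrated risk of any estimator is

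$$\int E\big[\omega(TZ^{-1})\,\ell(Z,\Psi(T))\big]\,\nu(dT).$$

Take $T=\Gamma^{-1}e^{x/2}$ with $d=d(x)\ge d_0$, and let $\mathcal E_x=\{\kappa\le c_0d\}$. Here $c_0$ is a small constant, and $d_0$ is a large constant chosen after $c_0$. We choose $c_0$ so that $\kappa\le c_0t$ implies $|z|\le t/2$, and so that $1/2\le g(x-z)/g(x)\le2$ on $\mathcal E_x$.

Direct multiplication gives

$$TZ^{-1}=(U\Gamma)^{-1}e^{(x-z)/2},\qquad U_{il}=e^{(x_i-x_l)/2}Z_{il}/Z_{ii},$$

where $U$ is unit lower triangular. The ball of radius $d$ about $x$ lies in $B$, so $x_i-x_l\le\sup_{x'\in B}(x'_i-x'_l)-cd$. Also $|Z_{il}/Z_{ii}|\le e^{2\kappa}$. For small $c_0$ it follows that, on $\mathcal E_x$,

$$|U_{il}|\le e^{-cd}\sup_{x'\in B}e^{(x'_i-x'_l)/2}\qquad(l<i).\tag{2.7}$$

By (2.4), every $\Gamma\in\mathcal W$ then satisfies

$$|(U\Gamma)_{ij}-\gamma_{ij}|\le\sum_{l=j}^{i-1}|U_{il}|w_{lj}\le pe^{-cd}w_{ij}.$$

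Thus $U\Gamma\in\mathcal W$ whenever $\Gamma\in(1-pe^{-cd})\mathcal W$ and $\mathcal E_x$ occurs. Since $\ell\ge0$, we may discard all other contributions. Integrating over $\Gamma$ gives

$$r(\pi_{g,w})\ge\int_{d\ge d_0}(1-Ce^{-cd})\,g(x)\inf_\Psi F_x(\Psi)\,dx,\tag{2.8}$$

where

$$F_x(\Psi)=E\Big[\frac{g(x-z)}{g(x)}\,\ell(Z,\Psi);\ \mathcal E_x\Big].$$

*Step 2: minimizing $F_x$.* Put $b=\nabla\log g(x)$, so that $|b|\le c_1/d$. On $\mathcal E_x$ we have $g(x-z)/g(x)=1-b^tz+O(|z|^2d^{-2})$. By (2.1),

$$\nabla F_x(\Psi_0)=-Jb+O(d^{-2}),\qquad \nabla^2F_x(\Psi_0)=H+O(d^{-1}).$$

The third derivatives of $F_x$ are uniformly bounded on $\mathcal N$. Therefore

$$F_x(\Psi_0+v)-F_x(\Psi_0)=-v^tJb+\tfrac12v^tHv+O(\|v\|d^{-2}+\|v\|^2d^{-1}+\|v\|^3).$$

This is positive on the sphere $\|v\|=C_1/d$ if $C_1$, and then $d_0$, are large enough. By convexity, the global infimum of $F_x$ is attained inside this sphere. Minimizing the quadratic part gives

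$$\inf_\Psi F_x(\Psi)\ge F_x(\Psi_0)-\tfrac12b^tAb-Cd^{-3}.\tag{2.9}$$

Since $0\le\inf F_x\le2R_0$, the factor $1-Ce^{-cd}$ in (2.8) costs only a further $Cd^{-3}$.

*Step 3: integrating.* The substitution $\xi=x-z$ gives

$$\int_{d\ge d_0}g(x)F_x(\Psi_0)\,dx=\int g(\xi)\,E\big[\ell(Z,\Psi_0);\ d(\xi+z)\ge d_0,\ \kappa\le c_0d(\xi+z)\big]\,d\xi .$$

Both conditions in the expectation hold if $d(\xi)\ge2d_0$ and $\kappa\le c_0d(\xi)/2$. By (2.1), the integral is at least $R_0-C\int g(1+d)^{-3}$. Combining this with (2.8) and (2.9) proves (2.6). ∎

For a measurable $u$ on $\mathbb R^p$ with $\Psi_0+u\in\mathcal N$, define

$$\delta_u=T\{\Psi_0+u(x(V))\}^\epsilon T^t .$$

Its risk depends only on $\xi=x(\Sigma)$. It equals $\mathcal R_u(\xi)=E\ell(Z,\Psi_0+u(\xi+z))$, which is at most $EM$.

**Lemma 2.3** *Let $\sigma\ge1$. Suppose that on the open ball of radius $\sigma$ about $\xi$ we have $u=2H^{-1}J\nabla\log f$, where $|\nabla^j\log f|\le c_1\sigma^{-j}$ for $j=1,2,3$. Then*

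$$\big|\mathcal R_u(\xi)-R_0-2\Delta_Af(\xi)/f(\xi)\big|\le C_*\sigma^{-3},$$

*where $C_*\ge1$ depends only on $q$, $L$ and $c_1$.*

**Proof.** Evaluate $u$ and its Jacobian $Du$ at $\xi$, and evaluate $\ell$ and its derivatives at $\Psi_0$. For $|z|<\sigma$, Taylor's theorem gives

$$\ell(Z,\Psi_0+u(\xi+z))=\ell+\nabla\ell^t(u+Du\,z)+\tfrac12u^t\nabla^2\ell\,u+O\big(M(1+|z|^2)\sigma^{-3}\big).$$

By (2.1), the event $|z|\ge\sigma$ contributes $O(e^{-c\sigma})$ to the expectation of each term. Hence, up to $O(\sigma^{-3})$,

$$\mathcal R_u(\xi)-R_0=\mathrm{tr}(J^tDu)+\tfrac12u^tHu=2\Delta_A\log f+2|\nabla\log f|^2=2\Delta_Af/f.\qquad∎$$

The error in Lemma 2.3 is too large near the boundary of $B$. We cancel it by adding a potential to the eigenvalue problem.

**Lemma 2.4** *If $B$ is open and convex, and $\rho=\rho(B)$ is finite and larger than a constant, then there is a function $u$ such that*

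$$\sup_{\xi\in\overline B}\mathcal R_u(\xi)\le R_0-2\Lambda(B)+C\rho^{-3}\log\rho .$$

**Proof.** First let $B$ be bounded. Take for $c_1$ the constant of Lemma 2.1, and put

$$K=8C_*,\qquad s=C_2K\log\rho,\qquad G=B^{4s},\qquad d=d_G .$$

There is a smooth function $\tilde d$ on $G$ with $cd\le\tilde d\le d$ and $|\nabla^j\tilde d|\le Cd^{1-j}$ for $j=1,2$, with constants depending only on $p$ (Stein (1970, Chapter VI, Theorem 2)). Let $W=K(s+\tilde d)^{-3}$. Then

$$W\le C(K/s)(1+d)^{-2},\qquad |\nabla^jW|\le C(K/s)d^{-2-j}\quad(j=1,2).$$

So Lemma 2.1 applies when $C_2$ is a large constant. Let $f$ be its eigenfunction and $\mu$ the eigenvalue. Since $W\le C(1+d)^{-3}$, Lemma 2.1 and (2.3) give

$$\mu\ge\Lambda(G)-\int Wf^2\ge\Lambda(B)-C\rho^{-3}\log\rho .$$

Define

$$u=2\min\{1,(d/s-1)_+\}\,H^{-1}J\nabla\log f,$$

with $u=0$ outside $G$. We have $\|u\|\le C/s$, so $\Psi_0+u\in\mathcal N$ for large $\rho$. For $\xi\in\overline B$ we have $d(\xi)\ge4s$. Hence $2W(\xi)\ge Kd(\xi)^{-3}$, and Lemma 2.3 applies with $\sigma=d(\xi)/2$. It yields

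$$\mathcal R_u(\xi)\le R_0-2\mu-2W(\xi)+8C_*d(\xi)^{-3}\le R_0-2\mu .$$

For unbounded $B$, construct $u_l$ for $B_l=B\cap\{|x|<l\}$. These functions are uniformly bounded and uniformly Lipschitz, so a subsequence converges pointwise. The risk bound passes to the limit by dominated convergence. ∎

## 3 A Second-Order Least Favorable Sequence in Estimation of Covariance Matrix

The sets of Tsukuma and Kubokawa (2012) are

$$P_k=\{\Sigma:\ 1/k<\theta_{ii}<k\ \text{ for all } i,\quad |\theta_{ij}|<k^{3(i-j)-1}\theta_{ii}\ \text{ for } i>j\}.$$

Their prior $\pi_k$ is proportional to $\prod_i\theta_{ii}^{-i}\,d\Theta$ on $P_k$. Put $D=(-2,2)^p$ and $w_{ij}=k^{3(i-j)-1}$ for $i>j$. Then $\pi_k=\pi_{g,w}$ with $g$ uniform on $B=(\log k)D$. Define a new prior on $P_k$ by

$$\pi_k^*(d\Sigma)\propto\varphi_D^2\big(x(\Sigma)/\log k\big)\,\pi_k(d\Sigma).$$

**Theorem 3.1** *Assume (A1)–(A3), and let $k\to\infty$.*

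*(i) Both $r(\pi_k^*)$ and $R^*(P_k)$ equal*

$$R_0-\frac{2\Lambda(D)}{\log^2k}+O\Big(\frac{\log\log k}{\log^3k}\Big).$$

*In particular, $\pi_k^*$ is a least favorable sequence for the non-restricted problem, and no priors on $P_k$ have a better second-order term.*

*(ii) For all large $k$, $\ c/\log k\le R_0-r(\pi_k)\le C/\log k$.*

**Proof.** The supremum in (2.4) is $k^2$, and $w_{ij}/w_{lj}\ge k^2$ for $j\le l<i$. So $w$ is adapted to $B$. Since $r(\pi_k^*)\le R^*(P_k)\le R^*(\Omega(B))$, part (i) follows from Theorem 2.1.

The upper bound in (ii) is (2.6) with constant $g$. For the lower bound, let $b_k=2\log k$, let $v\ne0$ be the first column of $J$, and take

$$u(x)=-\eta v\,I(|x_1-b_k|\le l).$$

Write $[z_1]_l$ for $z_1$ clipped to $[-l,l]$. The length of $\{\xi_1\in(-b_k,b_k):|\xi_1+z_1-b_k|\le l\}$ converges boundedly to $l+[z_1]_l$. Hence, for small $\eta>0$,

$$\begin{aligned}2b_k\int(\mathcal R_u-R_0)\,d\pi_k&\to E\big[(l+[z_1]_l)\{\ell(Z,\Psi_0-\eta v)-\ell(Z,\Psi_0)\}\big]\\&=-\eta\,v^tE\big[[z_1]_l\nabla\ell(Z,\Psi_0)\big]+O(l\eta^2).\end{aligned}$$

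The last expectation tends to $v$ as $l\to\infty$. Fixing $l$ large and then $\eta$ small makes the limit negative. ∎

### 3.1 Normal covariance and precision matrices

Let $V\sim\mathcal W_p(n,\Sigma)$ with $n\ge p$, and put $a_i=n+p-2i+1$. The Stein, quadratic and precision losses are

$$L_S(Y)=\mathrm{tr}\,Y-\log|Y|-p,\qquad L_Q(Y)=\mathrm{tr}(Y-I)^2,\qquad L_P(Y)=L_S(Y^{-1}).$$

**Proposition 3.1** *Conditions (A1)–(A3) hold for $L_S$ and $L_Q$, and also for $L_P$ if $n\ge p+2$. For $L_S$,*

$$A=4\,\mathrm{diag}(a_1^{-2},\dots,a_p^{-2}).$$

*For $L_P$, $A=4F^tF$, where $F$ is lower triangular with $F_{ii}=1/(n-i-1)$ and $F_{ij}=1/\{(n-j)(n-j-1)\}$ for $j<i$.*

The proof is in the appendix, where $A$ is also determined for $L_Q$. For the Stein loss, $\varphi_D$ is a product of cosines and $2\Lambda(D)=(\pi^2/2)\sum_ia_i^{-2}$. This proves (1.2). The new prior is

$$\pi_k^*(d\Theta)\propto\prod_{i=1}^p\theta_{ii}^{-i}\cos^2\Big(\frac{\pi\log\theta_{ii}}{2\log k}\Big)\,d\Theta\quad\text{on }P_k .$$

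### 3.2 The matrix-variate $F$ distribution

**Proposition 3.2** *Conditions (A1)–(A3) hold for $L_S$ when $q(Y)\propto|Y|^{n/2}|I+Y|^{-(v+n+p-1)/2}$, with $n\ge p$ and $v>2$.*

**Proof.** The matrix $ZZ^t$ is distributed as $W_2^{-1/2}W_1W_2^{-1/2}$, with independent $W_1\sim\mathcal W_p(n,I)$ and $W_2\sim\mathcal W_p(v+p-1,I)$. So $\|Z\|$ has a finite moment of some order above two, and $\|Z^{-1}\|$ has one of some positive order. This gives (A2), with $\Psi_0=(EZ^tZ)^{-1}$. Strict convexity of $-\log|\Psi|$ gives $H>0$.

Let $Z_*$ be the leading block of $Z$ of order $p-1$. Appendix A.1 of Tsukuma and Kubokawa (2012) factorizes the density of $Z$ as follows. The block $Z_*$ has the same type of law and is independent of $Z_{pp}$. Given both, the rest of the last row has mean zero and covariance $(1+Z_{pp}^2)(I+Z_*^tZ_*)/(v+n-2)$. By induction the $Z_{ii}$ are independent, and

$$E[1+(Z^tZ)_{ii}\mid z]=(1+Z_{ii}^2)\prod_{j>i}\Big(1+\frac{1+Z_{jj}^2}{v+n-2}\Big).$$

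The matrix with entries $\mathrm{Cov}((Z^tZ)_{ii},z_j)$ is therefore triangular with positive diagonal. It is a $p\times p$ submatrix of $J$. ∎

## 4 Estimation under Restriction of Eigenvalues

### 4.1 Orthogonally invariant least favorable priors

We now add a condition satisfied by all the examples of Section 3.

**(A4)** $q(QYQ^t)=q(Y)$ and $L(QYQ^t)=L(Y)$ for every orthogonal $Q$.

Let $y(\Sigma)$ be the vector of logarithms of the eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ of $\Sigma$, and let $\mathcal C=\{y:y_1>\dots>y_p\}$. For $B\subset\mathcal C$, put $\Omega^O(B)=\{\Sigma:y(\Sigma)\in\overline B\}$. Let $\pi_g^O$ be the law of $Qe^yQ^t$, where $y$ has density $g$ and $Q$ is an independent Haar orthogonal matrix.

**Theorem 4.1** *Assume (A1)–(A4). Every open convex $B\subset\mathcal C$ with $2\le\rho<\infty$ satisfies*

$$\big|R^*(\Omega^O(B))-R_0+2\Lambda(B)\big|\le C\rho^{-3}\log\rho,$$

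*where $C$ depends only on $q$ and $L$. If $B$ is bounded, the same bound holds for $r(\pi^O_{\varphi_B^2})$. If $\rho=\infty$, then $R^*(\Omega^O(B))=R_0$.*

The Dirichlet condition is imposed on the whole boundary of $B$, including the walls $y_i=y_{i+1}$. This is so even when matrices with tied eigenvalues are interior points of $\Omega^O(B)$.

The lower bound rests on the fact that widely separated eigenvalues behave like Cholesky variances, as in Takemura and Sheena (2005). The upper bound uses averaging over rotations, as in Takemura (1984).

**Proof.** *Lower bound.* We show that (2.8) holds with $\pi_g^O$ in place of $\pi_{g,w}$, for $B\subset\mathcal C$ and $g$ as in Lemma 2.2. Steps 2 and 3 of that lemma then give (2.6) for $\pi_g^O$. The lower bounds follow as in Theorem 2.1.

By the eigenvalue Jacobian (Muirhead (1982, Theorem 3.2.17)), the image of $m$ under $y(\cdot)$ has density

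$$\mathcal J(y)=\mathrm{const}\cdot e^{\beta^ty}\prod_{i<j}(1-e^{y_j-y_i})\quad\text{on }\mathcal C .$$

So the prior has $m$-density $\omega(\Sigma)=g(y(\Sigma))/\mathcal J(y(\Sigma))$. The integrated risk of an estimator is an integral with respect to $m(dV)$, whose integrand is at least

$$\mathcal B(V)=\inf_\delta\int L(\Theta\delta\Theta^t)\,q(\Theta V\Theta^t)\,\omega(\Sigma)\,m(d\Sigma).$$

By (A4), $\mathcal B(V)$ depends only on $y(V)$. Under the substitution $\Theta^{-1}=TZ^{-1}$, the measure $m(d\Sigma)$ becomes $\nu(dZ)=e^{-\beta^tz}m(dZ)$. Thus

$$\mathcal B(V)=\inf_\Psi E\big[\omega(\Sigma)\,e^{-\beta^tz}\,\ell(Z,\Psi)\big],\qquad \Sigma=(TZ^{-1})(TZ^{-1})^t .$$

Take $V=e^y$ with $d=d(y)\ge d_0$. Then $\Sigma=U^{-1}e^{y-z}(U^{-1})^t$, with $U$ as in Lemma 2.2. Since $B\subset\mathcal C$, the supremum in (2.7) is at most one. So $\|U-I\|\le Ce^{-cd}$ on $\mathcal E_y$.

Ostrowski's theorem (Horn and Johnson (2013, Theorem 4.5.9)) states that congruence by a nonsingular matrix multiplies each ordered eigenvalue by a factor between the extreme squared singular values of that matrix. On $\mathcal E_y$ the vector $y-z$ lies in $B$ and so is ordered. Therefore $y'=y(\Sigma)$ satisfies $|y'-(y-z)|\le Ce^{-cd}$. The gaps between the coordinates of $y$, and between those of $y'$, are at least $cd$. Using also the bound on $\nabla\log g$, we get on $\mathcal E_y$

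$$\mathcal J(y)\,\omega(\Sigma)\,e^{-\beta^tz}=g(y')\,e^{\beta^t(y-z-y')}\prod_{i<j}\frac{1-e^{y_j-y_i}}{1-e^{y'_j-y'_i}}\ge(1-Ce^{-cd})\,g(y-z).$$

Hence $\mathcal J(y)\mathcal B(e^y)\ge(1-Ce^{-cd})g(y)\inf F_y$. Integration over $y$ gives (2.8).

*Upper bound.* Define the orthogonally equivariant estimator

$$\bar\delta_u(V)=\Big[\int\{Q^t\delta_u(QVQ^t)Q\}^\epsilon\,dQ\Big]^\epsilon ,$$

where $dQ$ is Haar probability measure. By Jensen's inequality and (A4), its risk at $\Sigma$ is at most $E_Q\mathcal R_u(\xi)$, where $\xi=x(Qe^yQ^t)$ and $y=y(\Sigma)$.

The $i$th leading principal minor of $Qe^yQ^t$ is $e^{\xi_1+\dots+\xi_i}$. Let $Q_i$ be the leading $i\times i$ block of $Q$. The Cauchy–Binet formula gives

$$\log(\det Q_i)^2\le\sum_{j\le i}(\xi_j-y_j)\le0 .$$

Now $(\det Q_i)^2$ is distributed as $\det(X_1X_1^t)/\det(XX^t)$, where $X$ is an $i\times p$ standard normal matrix and $X_1$ consists of its first $i$ columns. Each determinant is a product of chi-square variables, so the ratio has a finite moment of some negative order. Consequently, uniformly in $\Sigma$,

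$$P_Q(|\xi-y|\ge s)\le Ce^{-cs}.\tag{4.1}$$

Take $s=(3/c)\log\rho$, and let $u$ be given by Lemma 2.4 for $B^s$. If $y\in\overline B$, then $\xi\in B^s$ except with probability $O(\rho^{-3})$. Since $\mathcal R_u\le EM$ everywhere, (2.3) shows that the risk of $\bar\delta_u$ on $\Omega^O(B)$ is at most $R_0-2\Lambda(B)+C\rho^{-3}\log\rho$. ∎

We give two examples for the Wishart model with the Stein loss. In both, the remainder is $O(\log\log k/\log^3k)$.

*Bounded eigenvalues.* Under $k^{-1}\le\lambda_p\le\lambda_1\le k$, the minimax risk is $R_0-2\Lambda(D_+)/\log^2k$, where $D_+=\{1>y_1>\dots>y_p>-1\}$. The corresponding priors form an orthogonally invariant least favorable sequence for the non-restricted problem. The ordinary Laplacian on $D_+$ has first eigenfunction $\det[\sin\{j\pi(y_i+1)/2\}]$, with eigenvalue $(\pi^2/4)\sum_jj^2$. Comparing $A$ with multiples of the identity gives

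$$\frac{\pi^2p(p+1)(2p+1)}{3(n+p-1)^2}\le2\Lambda(D_+)\le\frac{\pi^2p(p+1)(2p+1)}{3(n-p+1)^2}.$$

*Bounded condition number.* For $p=2$ and $\lambda_1/\lambda_2\le k$, the set $B$ is the strip $0<y_1-y_2<\log k$. The minimax risk is

$$R_0-\frac{8\pi^2}{\log^2k}\Big\{\frac1{(n+1)^2}+\frac1{(n-1)^2}\Big\}.$$

### 4.2 Uniqueness of the limiting shape

The squared eigenfunction is the only possible limiting shape of a second-order least favorable sequence.

**Theorem 4.2** *Assume (A1)–(A3), and let $D$ be bounded, open and convex. Let $\Pi_N$ be priors on $\Omega(ND)$ with $r(\Pi_N)=R^*(\Omega(ND))-o(N^{-2})$. Then the law of $x(\Sigma)/N$ converges weakly to $\varphi_D^2(x)\,dx$. If (A4) holds and $D\subset\mathcal C$, the same is true with $\Omega^O$ and $y(\Sigma)$ in place of $\Omega$ and $x(\Sigma)$.*

**Proof.** Fix $h\in C_c^\infty(\mathbb R^p)$, $t\in\mathbb R$ and $\eta>0$. Let $f>0$ and $\mu(t,\eta)$ be the first Dirichlet eigenfunction and eigenvalue of $-\Delta_A+th$ on $D^\eta$. Put $u(x)=2H^{-1}J\nabla_x\log f(x/N)$ on $ND^{\eta/2}$, and $u=0$ elsewhere. Lemma 2.3 with $\sigma=\eta N/4$ gives, uniformly for $\xi\in ND^{\eta/4}$,

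$$\mathcal R_u(\xi)=R_0+2N^{-2}\{th(\xi/N)-\mu(t,\eta)\}+O(N^{-3}),$$

where the constant may depend on $D$, $h$, $t$ and $\eta$. The integral of this risk against $\Pi_N$ is at least $r(\Pi_N)=R_0-2\Lambda(D)N^{-2}+o(N^{-2})$. So any weak limit $\Pi$ of the rescaled laws, which all live on the compact set $\overline D$, satisfies

$$t\int h\,d\Pi\ge\mu(t,\eta)-\Lambda(D).$$

As $\eta\to0$, the dilation used for (2.3) shows that $\mu(t,\eta)\to\mu(t,0)$, the eigenvalue on $D$ itself. Since $\Lambda(D)$ is a simple isolated eigenvalue, $\mu(t,0)=\Lambda(D)+t\int h\varphi_D^2+O(t^2)$. Letting $t\to0$ from both sides gives $\int h\,d\Pi=\int h\varphi_D^2$.

For $\Omega^O$, use $\bar\delta_u$. By (4.1), its risk is at most $R_0+2N^{-2}\{th(y/N)-\mu(t,\eta)\}+O(N^{-3})$, and the same argument applies. ∎

## 5 Concluding Remarks

Under (A1)–(A3), a large convex restriction on the log Cholesky variances lowers the minimax risk by $2\Lambda(B)$, up to $O(\rho^{-3}\log\rho)$. Under (A4), the same holds for the ordered log-eigenvalues. For bounded restrictions, this identifies the best rate and constant for a least favorable sequence, together with priors that attain them.

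The results have some limits. Conditions (A1)–(A3) ask more of the model and loss than Tsukuma and Kubokawa (2012) state for their first-order results. The constants are not uniform in $n$ and $p$. The eigenvalue $\Lambda(B)$ has a closed form only for special sets, and we have not determined whether the logarithm in the remainder is necessary.

## A Appendix

### A.1 Proof of Lemma 2.1

Change variables so that $A=I$. Let $\mu$ be the eigenvalue, and put $\Lambda=\Lambda(G)$ and $\tau=\log\rho\ge4$. Since $0\le W\le d^{-2}/16$, inequality (2.2) gives $0\le\mu\le\Lambda$ and

$$\tfrac14\int f^2d^{-2}\le\int|\nabla f|^2\le\Lambda+\tfrac1{16}\int f^2d^{-2}.$$

Hence $\int f^2d^{-2}\le8\Lambda$.

Fix $x\in G$, and note that $\Lambda\le Cd(x)^{-2}$. Rescale the ball of radius $d(x)/2$ about $x$ to the unit ball. The equation $\Delta f+(\mu+W)f=0$ then has a coefficient bounded in $C^2$ by a constant depending only on $p$. The Harnack inequality and the interior Schauder estimates (Gilbarg and Trudinger (2001, Chapters 6 and 8)) bound the derivatives of order at most three at the center by a constant times the value there. Thus $|\nabla^jf(x)|\le Cd(x)^{-j}f(x)$ for $j\le3$, which gives the first assertion.

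For the second, we adapt the boundary decay argument of Davies (2000). Put

$$\alpha=\tfrac12-\tfrac1\tau,\qquad \chi=(1+d)^{-\alpha},\qquad \mathcal I=\int f^2(1+d)^{-2-2\alpha}.$$

Testing the equation against $\chi^2f$ gives

$$\int|\nabla(\chi f)|^2=\int(\mu+W)\chi^2f^2+\int f^2|\nabla\chi|^2 .$$

By (2.2), the left side is at least $\mathcal I/4$. By Jensen's inequality, $\int\chi^2f^2\le(8\Lambda)^\alpha$. Since $|\nabla d|\le1$, it follows that

$$\tfrac14\mathcal I\le\Lambda(8\Lambda)^\alpha+\Big(\frac1{4\tau}+\alpha^2\Big)\mathcal I .$$

Now $1/4-\alpha^2\ge3/(4\tau)$ and $\Lambda\le C\rho^{-2}$. Therefore

$$\int f^2(1+d)^{-3}\le\mathcal I\le2\tau\Lambda(8\Lambda)^\alpha\le C\tau\rho^{-3+2/\tau}=Ce^2\rho^{-3}\log\rho.\qquad∎$$

### A.2 Proof of Proposition 3.1

Take $\epsilon=1$ for $L_S$ and $L_Q$, and $\epsilon=-1$ for $L_P$. In each case $\ell$ is convex with positive definite Hessian.

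The entries of $Z$ are independent, with $Z_{ii}^2\sim\chi^2_{n_i}$, $n_i=n-i+1$, and $Z_{ij}\sim N(0,1)$ for $i>j$. The norm $\|Z\|$ has all moments, and $\|Z^{-1}\|$ has moments of every positive order below $n-p+1$. For $L_S$, $L_Q$ and $L_P$ respectively, we may take $M$ to be a multiple of

$$1+\|Z\|^2+\kappa,\qquad 1+\|Z\|^4,\qquad 1+\|Z^{-1}\|^2+\kappa .$$

Hölder's inequality then gives the moment condition in (A2).

For a diagonal sign matrix $S$, the map $Z\mapsto SZS$ preserves $z$ and the law of $Z$, and $\ell(SZS,S\Psi S)=\ell(Z,\Psi)$. So at a diagonal $\Psi$, the off-diagonal components of $E\nabla\ell$ and of $J$ vanish, and $H$ does not couple diagonal with off-diagonal coordinates. It therefore suffices to work with $\Psi=\mathrm{diag}(\psi_i)$.

Differentiating the chi-square density in its degrees of freedom gives

$$J_{ij}=\mathrm{Cov}(\partial_i\ell,z_j)=2\,\frac{\partial}{\partial n_j}E[\partial_i\ell].$$

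Here $\Psi$ is held at $\Psi_0$, the $n_j$ are treated as free parameters, and $a_j=n_j+p-j$.

*Stein loss.* We have $E\partial_i\ell=a_i-1/\psi_i$. So $\psi_i=1/a_i$, $H=\mathrm{diag}(a_i^2)$ and $J=2I$.

*Precision loss.* We have $E\partial_i\ell=e_i-1/\psi_i$, where $e_i$ is the expected squared length of row $i$ of $Z^{-1}$. The identity $ZZ^{-1}=I$ gives $e_i=(1+\sum_{j<i}e_j)/(n_i-2)$, that is,

$$e_i=\frac1{n_i-2}\prod_{j<i}\frac{n_j-1}{n_j-2}.$$

Thus $H=\mathrm{diag}(e_i^2)$ and $J_{ij}=-2e_iF_{ij}$, so $A=4F^tF$.

*Quadratic loss.* We have $E\ell=\psi^tG\psi-2\sum_ia_i\psi_i+p$, where $G_{ij}=E\{(Z^tZ)_{ij}^2\}$. Here $G_{ii}=a_i(a_i+2)$, and $G_{ij}=a_{\max(i,j)}$ for $i\ne j$. So $H=2G$. With $S_i=\sum_{j>i}a_j\psi_j$, the minimizer solves

$$(a_i+2)\psi_i+\sum_{j<i}\psi_j+S_i/a_i=1.\tag{A.1}$$

Subtracting consecutive equations and using $a_{i+1}=a_i-2$ gives

$$(a_i+1)\psi_i=(a_i-a_{i+1}/a_i)\psi_{i+1}+2S_{i+1}/(a_ia_{i+1}).$$

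By backward induction all $\psi_i$ have the same sign, and (A.1) makes this sign positive. The same identity gives $\psi_i>\psi_{i+1}(a_i-1)/(a_i+1)$, and hence $a_i\psi_i>a_{i+1}\psi_{i+1}$.

Differentiating in $n_j$ and using (A.1), we find

$$J_{ij}=0\ \ (j<i),\qquad J_{ij}=4\psi_j\ \ (j>i),\qquad J_{ii}=4(a_i\psi_i-S_i/a_i).$$

Since $S_i\le(p-i)a_i\psi_i$ and $a_i>p-i$, every $J_{ii}$ is positive. Thus $J$ has rank $p$, and $A=J^tG^{-1}J/2$. ∎
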